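\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\tilde{\mathcal{L}}}
\newcommand{\uD}{\underline{\Delta}}

\title{A Short Proof of Exponential Convergence of Gradient Flow\\
on Overparametrized Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow trains single-hidden-layer linear networks to a global minimum
from many initializations, even though the loss is not convex. Min, Tarmoun,
Vidal and Mallada quantified this with an exponential rate that combines the
imbalance and the margin of the initial weights. We give a short proof of their
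theorem, with the same rate and no added hypothesis. The matrix inequality at
its core is obtained by splitting one vector into two orthogonal parts and
applying the Cauchy--Schwarz inequality in the plane. This replaces an argument
that uses a Schur complement, Woodbury's identity, Sylvester's law of inertia and
a limit. We also give a short proof of their implicit-bias theorem for wide
networks, in which a factor exponential in the data becomes a square root.
\end{abstract}

\section{Introduction}

Linear networks are among the simplest models in which initialization decides
how fast a non-convex training problem is solved. Two features of the initial
weights are known to help. One is the \emph{imbalance}, the difference between
the Gram matrices of the two layers, which gradient flow conserves. The other is
the \emph{margin}, which keeps the product of the layers away from rank-deficient
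matrices.

The main theorem of \citet{min2021b} merges the two into one explicit rate, valid
for an arbitrary imbalance matrix. Its difficulty lies in a single inequality,
which bounds the least singular value of a layer in terms of the imbalance and
the product. The original proof, in their Appendix~B, counts the negative
eigenvalues of the imbalance and separates three cases. In the main case it
partitions both layers into blocks, takes a Schur complement, and rewrites it by
Woodbury's identity. It then compares the inertia of two congruent block matrices
and finally removes a regularization by a limit.

We show that the inequality needs only two values of the quadratic form of the
imbalance. Our contributions are these.
\begin{enumerate}
\item In Section~\ref{sec:conv}, we prove the convergence theorem at full
strength. The central inequality (Lemma~\ref{lem:key}) follows from a dimension
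count, the triangle inequality and Cauchy--Schwarz. No matrix is partitioned or
inverted. The statements, and the route from this inequality to the decay of the
loss, are due to \citet{min2021b}. What is new is the proof of the inequality.
\item In Section~\ref{sec:bias}, we give a short proof of their second theorem,
which bounds the distance from a trained wide network to the min-norm solution,
and we sharpen the bound. That section is not needed for the main theorem.
\end{enumerate}

\subsection{Other Related Work}

\textbf{Convergence of Linear Networks}. Conservation of the imbalance appears in
\citet{saxe2014}, \citet{arora2018} and \citet{du2018}. The margin, and its use to
control the least singular value of the product, come from \citet{arora2019}, who
assume nearly balanced layers. \citet{tarmoun2021} treat spectral and
homogeneously imbalanced initializations, and \citet{min2021a} prove the part of
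the rate that depends on the imbalance alone. Rates based on both imbalance and
margin were later developed for deeper networks \citep{min2023} and for gradient
descent \citep{xu2023,xu2025}.

More recently, \citet{zhang2026} derived a rate for Polyak--\L ojasiewicz losses
from a conserved spectral gap of the weight covariance. Up to normalization, their
gap is the quantity $\uD$ below, which vanishes for balanced layers and does not
include the margin. \citet{mamun2027} find the optimal imbalance-only bound at any
depth, for semidefinite imbalances with at most one change of sign. They show that
a full-rank product improves this bound, but not by how much. Neither result
contains Theorem~\ref{thm:main}, and we know of no earlier proof of it that is
simpler than the original.

\medskip\noindent
\textbf{Wide Linear Networks}. \citet{min2021b} bound the distance to the min-norm
solution by applying Gr\"onwall's inequality along the trajectory. We instead
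combine two known facts. The first is that the weights solve a linear equation
with time-varying coefficients \citep{min2021b,zhang2026}, so their rows stay in a
fixed subspace. The second is that the imbalance and the product bound the norm of
each layer, as in \citet{xu2023,xu2025}.

\subsection{Notation}

Eigenvalues $\lambda_k$ of a symmetric matrix and singular values $\sigma_k$ are
listed in decreasing order. They are set to zero when $k$ exceeds either dimension
of the matrix. Thus $\sigma_k(M)=\min_{\|z\|=1}\|Mz\|$ whenever $M$ has $k$
columns. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$,
$\|\cdot\|_2$ and $\|\cdot\|_F$, and $[x]_+=\max\{x,0\}$. We use the textbook
inequalities \citep[Section~7.3]{horn2012}
\begin{equation}\label{eq:weyl}
\sigma_k(M+M')\le\sigma_k(M)+\|M'\|_2,\qquad
\sigma_k(M'M)\le\|M'\|_2\,\sigma_k(M).
\end{equation}

\section{Problem Setup}

Let $X\in\R^{N\times n}$ and $Y\in\R^{N\times m}$ hold the inputs and outputs,
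with $r=\operatorname{rank}X$ and $1\le r<n$. A network of width $h$ has weights
$U\in\R^{n\times h}$ and $V\in\R^{m\times h}$, which follow the gradient flow of
\[
\mathcal{L}(V,U)=\tfrac12\|Y-XUV^T\|_F^2 .
\]
Put $\mathcal{L}^*=\min_{\Theta}\frac12\|Y-X\Theta\|_F^2$ and
$\Lt=\mathcal{L}-\mathcal{L}^*$.

\subsection{Reparametrization of Gradient Flow}

Take a compact singular value decomposition $X=W\Sigma_x^{1/2}\Phi_1^T$ and
complete $\Phi_1$ to an orthogonal matrix $[\Phi_1\ \Phi_2]$. Define
\[
U_1=\Phi_1^TU,\qquad U_2=\Phi_2^TU,\qquad \tilde Y=W^TY,\qquad
E=\tilde Y-\Sigma_x^{1/2}U_1V^T .
\]
The two terms of $Y-XUV^T=(I-WW^T)Y+WE$ are orthogonal, so
$\Lt=\frac12\|E\|_F^2$, and the flow reads
\begin{equation}\label{eq:flow}
\dot U_1=\Sigma_x^{1/2}EV,\qquad \dot V=E^T\Sigma_x^{1/2}U_1,\qquad \dot U_2=0 .
\end{equation}
As for any gradient flow,
\begin{equation}\label{eq:energy}
-\dot{\Lt}=\|\dot U_1\|_F^2+\|\dot V\|_F^2 .
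\end{equation}
Hence $\|E\|_F$ never increases. By Cauchy--Schwarz, the trajectory has length at
most $(T\Lt(t))^{1/2}$ over $[t,t+T]$, so it exists for all $t\ge0$.

Finally, \eqref{eq:flow} gives $U_1^T\dot U_1=\dot V^TV$. Adding this identity to
its transpose shows that the \emph{imbalance}
\[
D=U_1^TU_1-V^TV
\]
is constant in time.

\section{Convergence Analysis for Single-Hidden-Layer Linear Networks}
\label{sec:conv}

By \eqref{eq:flow} and \eqref{eq:energy}, the loss falls quickly when the least
singular value of a layer is large. We must therefore show that, for a given
imbalance, a layer with a small singular value forces the product to have one too.

\subsection{Warm-up: Two Hidden Units}

Suppose that $m=1$, $h=2$ and $D=\operatorname{diag}(-b,a)$ with $a,b\ge0$. Write
$U_1=[u_1\ u_2]$, $V=[v_1\ v_2]$ and $\mu=v_1^2+v_2^2$. The diagonal entries of
$D$ give $\|u_1\|^2=v_1^2-b$ and $\|u_2\|^2=v_2^2+a$. By the triangle and
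Cauchy--Schwarz inequalities,
\[
\|U_1V^T\|=\|v_1u_1+v_2u_2\|
\le |v_1|\sqrt{v_1^2-b}+\sqrt{v_2^2+a}\;|v_2|
\le\sqrt{(\mu+a)(\mu-b)} .
\]
For a general network, it will be enough to find two directions in the hidden
layer that play the part of these two units.

\subsection{Main Results}

Define the conserved quantities
\begin{gather*}
a_+=[\lambda_1(D)]_+,\quad b_+=[\lambda_r(D)]_+,\quad
a_-=[\lambda_1(-D)]_+,\quad b_-=[\lambda_m(-D)]_+,\\
\Delta_+=a_+-b_+,\qquad \Delta_-=a_--b_-,\qquad \uD=b_++b_- ,
\end{gather*}
and the function
\[
g(x,y)=-\Delta_++\sqrt{(\Delta_++\uD)^2+4x^2}
       -\Delta_-+\sqrt{(\Delta_-+\uD)^2+4y^2}.
\]
It is strictly increasing in each of $x,y\ge0$, and $g(0,0)=2\uD$. The next three
statements are those of \citet{min2021b}.

\begin{proposition}[Instantaneous rate]\label{prop:rate}
Every solution of \eqref{eq:flow} satisfies, at all times,
\[
-\dot{\Lt}\ge\lambda_r(\Sigma_x)\,
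g\big(\sigma_m(U_1V^T),\sigma_r(U_1V^T)\big)\,\Lt .
\]
\end{proposition}

\begin{theorem}[Exponential convergence]\label{thm:main}
For a solution of \eqref{eq:flow}, set
\[
\gamma_k(t)=\frac{[\sigma_k(\tilde Y)-\|E(t)\|_F]_+}{\lambda_1^{1/2}(\Sigma_x)},
\qquad c(t)=g\big(\gamma_m(t),\gamma_r(t)\big).
\]
Then, for all $t\ge0$,
\[
\mathcal{L}(t)-\mathcal{L}^*\le
\exp\big(-\lambda_r(\Sigma_x)c(0)t\big)\,\big(\mathcal{L}(0)-\mathcal{L}^*\big).
\]
\end{theorem}

\begin{corollary}[Imbalance or margin suffices]\label{cor:suff}
One has $c(0)\ge2\uD$. The loss converges exponentially to $\mathcal{L}^*$ if
either $\uD>0$ or $\|E(0)\|_F<\sigma_{\min\{m,r\}}(\tilde Y)$.
\end{corollary}

The corollary follows from the theorem and the two properties of $g$ noted above.

\subsection{Proof of the Main Results}

The following lemma is the central inequality of \citet{min2021b}, written as a
product. We start from the same test vector $z$ as they do, and then reduce to the
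calculation in the warm-up.

\begin{lemma}\label{lem:key}
Let $A\in\R^{p\times h}$, $B\in\R^{k\times h}$ and $H=A^TA-B^TB$. Put
$a=[\lambda_1(H)]_+$, $b=[\lambda_k(-H)]_+$ and $\mu=\lambda_k(BB^T)$. Then
$\mu\ge b$ and
\[
\sigma_k^2(AB^T)\le(\mu+a)(\mu-b).
\]
\end{lemma}

\begin{proof}
Take a unit vector $z$ with $BB^Tz=\mu z$ and let $v=B^Tz$. Then $\|v\|^2=\mu$ and
$\sigma_k(AB^T)\le\|Av\|$. The subspace
$S=\{x\in\R^h: Bx\in\operatorname{span}(z)\}$ contains $v$ and has codimension at
most $k-1$. On $S$ we have $\|Bx\|=|z^TBx|=|v^Tx|$, so
\begin{equation}\label{eq:onS}
\|Ax\|^2=(v^Tx)^2+x^THx\qquad\text{for all }x\in S .
\end{equation}

If $b>0$, the span of the top $k$ eigenvectors of $-H$ meets $S$ nontrivially, so
$S$ contains a unit vector $e$ with $e^THe\le-b$. If $b=0$, take $e=0$. Now write
$v=se+w$ with $s=v^Te$. Then $w\in S$ and $v^Tw=\|w\|^2=\mu-s^2$. Evaluating
\eqref{eq:onS} at $e$ and at $w$ gives
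\[
\|Ae\|^2\le s^2-b,\qquad \|Aw\|^2\le(\|w\|^2+a)\,\|w\|^2 .
\]
The first inequality shows that $\mu\ge s^2\ge b$. By the triangle and
Cauchy--Schwarz inequalities,
\[
\|Av\|\le|s|\sqrt{s^2-b}+\sqrt{\|w\|^2+a}\;\|w\|
\le\sqrt{s^2+\|w\|^2+a}\;\sqrt{s^2-b+\|w\|^2},
\]
and the right-hand side is $\sqrt{(\mu+a)(\mu-b)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $\mu=\lambda_m(VV^T)$ and $\nu=\lambda_r(U_1U_1^T)$, the least eigenvalues of
these two matrices. By \eqref{eq:flow} and \eqref{eq:energy},
\begin{equation}\label{eq:diss}
-\dot{\Lt}=\|\Sigma_x^{1/2}EV\|_F^2+\|U_1^T\Sigma_x^{1/2}E\|_F^2
\ge(\mu+\nu)\|\Sigma_x^{1/2}E\|_F^2
\ge2(\mu+\nu)\lambda_r(\Sigma_x)\Lt .
\end{equation}
Apply Lemma~\ref{lem:key} to $(A,B)=(U_1,V)$ and to $(A,B)=(V,U_1)$. Since
$x+y=\sqrt{(x-y)^2+4xy}$ for $x,y\ge0$, we get
\begin{align*}
(\mu+a_+)+(\mu-b_-)&\ge\sqrt{(a_++b_-)^2+4\sigma_m^2(U_1V^T)},\\
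(\nu+a_-)+(\nu-b_+)&\ge\sqrt{(a_-+b_+)^2+4\sigma_r^2(U_1V^T)}.
\end{align*}
The left-hand sides add up to $2(\mu+\nu)+\Delta_++\Delta_-$, and
$a_\pm+b_\mp=\Delta_\pm+\uD$. Hence
$2(\mu+\nu)\ge g(\sigma_m(U_1V^T),\sigma_r(U_1V^T))$, which we substitute in
\eqref{eq:diss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\tilde Y=\Sigma_x^{1/2}U_1V^T+E$ and
$\|E(t)\|_2\le\|E(t)\|_F\le\|E(0)\|_F$. So \eqref{eq:weyl} gives, for every $k$
and at all times,
\[
\sigma_k(\tilde Y)\le\lambda_1^{1/2}(\Sigma_x)\,\sigma_k(U_1V^T)+\|E(0)\|_F .
\]
Thus $\sigma_k(U_1V^T)\ge\gamma_k(0)$. As $g$ is increasing,
Proposition~\ref{prop:rate} yields $\dot{\Lt}\le-\lambda_r(\Sigma_x)c(0)\Lt$.
Therefore $\exp(\lambda_r(\Sigma_x)c(0)t)\,\Lt(t)$ is non-increasing.
\end{proof}

\section{Implicit Bias of Single-Hidden-Layer Linear Networks}\label{sec:bias}

The least-squares solution of minimum Frobenius norm is
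$\hat\Theta=\Phi_1\Sigma_x^{-1/2}\tilde Y$. We bound its distance from the trained
network, first for a fixed initialization and then for a random one.

\subsection{Decomposition of the Trained Network}

\begin{proposition}\label{prop:bias}
Suppose that $c(0)>0$. Let the columns of $Q$ be an orthonormal basis of the span
of the rows of $U_1(0)$ and $V(0)$. Then $U(t)$ and $V(t)$ converge, and
\[
\|U(\infty)V^T(\infty)-\hat\Theta\|_2\le
\|U_2(0)Q\|_2\,\sqrt{\|V(0)\|_2^2+\|\hat\Theta\|_2}.
\]
\end{proposition}

\begin{proof}
The trajectory has length at most $\sum_{j\ge0}\Lt(j)^{1/2}$, which is finite by
Theorem~\ref{thm:main}. So it converges, and $E(\infty)=0$. This means that
$\Phi_1U_1(\infty)V^T(\infty)=\hat\Theta$, and hence
\begin{equation}\label{eq:decomp}
U(\infty)V^T(\infty)-\hat\Theta=\Phi_2U_2(0)V^T(\infty).
\end{equation}
If $Q^Tx=0$, then by \eqref{eq:flow} the pair $(U_1x,Vx)$ solves a homogeneous
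linear differential equation with zero initial value, so it stays zero. Thus
$V^T=QQ^TV^T$ at all times, and the spectral norm of \eqref{eq:decomp} is at most
$\|U_2(0)Q\|_2\|V(\infty)\|_2$.

Conservation of $D$ gives $V^TV\preceq U_1^TU_1+\|V(0)\|_2^2I$. Multiply by $V$ on
the left and by $V^T$ on the right, take norms, and let $t\to\infty$. For
$y=\|V(\infty)\|_2^2$ this gives $y^2\le\|\hat\Theta\|_2^2+\|V(0)\|_2^2\,y$, so
$y\le\|V(0)\|_2^2+\|\hat\Theta\|_2$.
\end{proof}

\subsection{Wide Networks with Random Initialization}

We need one standard estimate \citep[Theorem~II.13]{davidson2001}. If
$\Gamma\in\R^{p\times q}$ has independent standard normal entries, then for
$\tau>0$,
\begin{equation}\label{eq:gauss}
\Pr\big(\|\Gamma\|_2>\sqrt p+\sqrt q+\tau\big)\le \exp(-\tau^2/2).
\end{equation}

\begin{theorem}\label{thm:bias}
Let the entries of $U(0)$ and $V(0)$ be independent $\mathcal{N}(0,h^{-2\alpha})$
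variables, where $\alpha\in\R$. For $\delta\in(0,1)$, put
\[
\kappa=\sqrt{m+n}+\tfrac12\log\tfrac2\delta,\qquad
C=\exp\Big(1+\frac{\lambda_1^{1/2}(\Sigma_x)}{\lambda_r(\Sigma_x)}\|Y\|_F\Big).
\]
If $h\ge16\kappa^2$, then with probability at least $1-\delta$,
\[
\|U(\infty)V^T(\infty)-\hat\Theta\|_2
\le\frac{2\kappa}{h^{2\alpha-1/2}}\sqrt{2+\frac{\|\hat\Theta\|_2}{h^{1-2\alpha}}}
\le2\,C^{1/h^{1-2\alpha}}\sqrt{m+r}\,\frac{\kappa}{h^{2\alpha-1/2}} .
\]
\end{theorem}

The last expression is the bound of \citet{min2021b}. They prove it for
$\frac14<\alpha\le\frac12$ and $h>h_0^{1/(4\alpha-1)}$, with a data-dependent
$h_0\ge16\kappa^2$. Their theorem is therefore contained in this one.

\begin{proof}
By rotation invariance, the entries of $U_1(0)$, $U_2(0)$ and $V(0)$ are
independent $\mathcal{N}(0,h^{-2\alpha})$ variables. Since $h\ge m+r$, the $m+r$
rows of $U_1(0)$ and $V(0)$ are almost surely linearly independent. Their span
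then meets $\ker U_1(0)$ in a subspace of dimension $m$, on which
$x^TDx=-\|V(0)x\|^2<0$ for $x\ne0$. So $b_->0$, and $c(0)>0$ by
Corollary~\ref{cor:suff}.

Obtain $Q$ from these rows by Gram--Schmidt. It is independent of $U_2(0)$, so
$h^\alpha U_2(0)Q$ is an $(n-r)\times(m+r)$ standard Gaussian matrix. Let
$\rho=\sqrt{n-r}+\sqrt{m+r}+\sqrt{2\log(2/\delta)}$. Two applications of
\eqref{eq:gauss} show that, with probability at least $1-\delta$,
\[
\|U_2(0)Q\|_2\le h^{-\alpha}\rho,\qquad
\|V(0)\|_2\le h^{-\alpha}(\sqrt h+\rho).
\]

It remains to compare constants. We have $\sqrt{n-r}+\sqrt{m+r}\le\sqrt{2(m+n)}$
and $\sqrt x\le(1+x)/2$, while $m+n\ge3$ gives $\kappa>2$. Hence
\[
\rho\le\sqrt2\,(\kappa+\tfrac12)\le\tfrac95\kappa\le\tfrac12\sqrt h .
\]
With $\theta=\|\hat\Theta\|_2/h^{1-2\alpha}$, Proposition~\ref{prop:bias} now
bounds the distance by
\[
\tfrac95\,\kappa\,h^{1/2-2\alpha}\sqrt{\tfrac94+\theta}
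\le2\kappa\,h^{1/2-2\alpha}\sqrt{2+\theta},
\]
which is the first inequality. The second follows from
$\sqrt{2+\theta}\le\sqrt{m+r}\,\exp(\theta)$ and
$\|\hat\Theta\|_2\le\lambda_r^{-1/2}(\Sigma_x)\|Y\|_F\le\log C$.
\end{proof}

\section{Conclusion}

The convergence rate of \citet{min2021b} comes from a calculation with two hidden
units. On a subspace of codimension at most $m-1$, the output layer acts as a
single row. A dimension count finds in that subspace a direction that plays the
part of the first unit, and Cauchy--Schwarz then gives the exact form of the rate.
Their implicit-bias bound needs, beyond convergence, only a fixed row space and a
bound on the norm of one layer. We do not know whether a similar reduction gives a
sharp rate for deeper networks when both the imbalances and the product are
prescribed, a problem left open by \citet{mamun2027}.

\end{document}
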